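# Decoy Models for Self-Interested Agents: A Third-Moment Law for Online Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strong an incentive an arbiter can create in online collaborative machine learning when it has no money and rewards agents only with information. In each of $T$ rounds, each of $n$ agents may privately buy a sample at cost $c$, submit anything, and fine-tune what it receives. In every round $t$, every agent must hold a $d$-dimensional model whose $L^p$ error has the pooled order $\sqrt{d/(nt)}$. For Gaussian mean estimation with $p\ge2$, when the later half of the rounds carries a constant share of the loss, the largest cost that any mechanism can sustain has order

$$\frac{d}{nT^2}\,\min\{1,d/n\}^{(\min\{p,3\}-2)/2}.$$

The first factor is the socially efficient level. The second arises because an agent can sample fake data from the model it was just given. For $d\le n$, every mechanism with light-tailed errors therefore loses a factor $\sqrt{n/d}$. Rare, large, mean-zero perturbations, which we call decoys, remove this loss while keeping the mean squared error at the pooled order in every round. Under our decoy mechanism, buying and truthfully sharing data is an exact equilibrium against all adaptive deviations. The bound is attained in exact equilibrium for $p\le3$ and in approximate equilibrium for $p>3$. For regular parametric models, including logistic regression, the same limit holds and is attained asymptotically for $p\le3$ when the final model has constant weight.

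## 1. Introduction

In collaborative machine learning (CML), several organizations pool data to obtain a model that none could afford alone. Data usually arrive over time, and participants expect an up-to-date model while collection continues. Vijayan & Low (2024) describe a framework for this setting. An arbiter repeatedly gathers data from self-interested agents, updates a common model, and gives each agent a copy perturbed by mean-zero noise. The agents fine-tune their copies on data they kept, and use the result to decide what to share next. The noise is meant to encourage valuable contributions. Their analysis concerns stationary points of the optimization procedures, and leaves open whether such a feedback loop can make contributing rational.

The loop creates a difficulty that a single exchange does not have. Consider a hospital in a large consortium. The model it received last month is much better than anything its own records support. It can stop collecting, generate records from that model, and submit them. Cross-checking against other hospitals reveals little, because the synthetic records were derived from those hospitals' data.

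We quantify this effect for every mechanism. A model with error $e$ produces $T$ fake samples whose statistical distance from real ones is about $\min\{1,\sqrt T e\}$. An agent holding that model can lose only about $e^2$ from punishment, since it can keep using the model. The incentive is thus limited by the truncated third moment $\mathbb E[e^2\min\{1,\sqrt T e\}]$, whereas accuracy is usually measured by $\mathbb E[e^2]$.

The two moments are comparable only when much of the mean squared error comes from errors of order at least $1/\sqrt T$. Our arbiter creates such errors deliberately. With probability about $1/n$, it secretly shifts a coordinate of an agent's model by this amount. It later corrects the shift with a probability that depends on how well the agent's reports locate it. The shift is small enough that the agent can never rule it out, whatever data it sees.

**Related work**

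Model rewards were studied by Sim et al. (2020) and Karimireddy et al. (2022) for agents who do not fabricate data. The closest result that allows fabrication is due to Chen et al. (2023). They give a single-round mechanism without payments for Gaussian means, with social penalty within a factor two of optimal, and approximate equilibria for other distributions. We use their form of penalty. We also borrow their device of disclosing the quantity against which an agent was checked, which keeps posteriors Gaussian. Clinton et al. (2025) treat more general distributions, again in one round.

Among multi-round results, Dorner et al. (2023) use payments and restrict the possible manipulations. Barnea et al. (2026) avoid payments in a bandit setting, but assume that observations are verifiable. Fraboni et al. (2021) analyze free riders who build their updates from the global model.

Planting errors to motivate effort is not our idea. Bastani & Cachon (2025) show that paying a human to check an accurate AI system is expensive, and Yin et al. (2026) overcome this with deliberately wrong outputs. Their principal has money and knows the correct answers on those tasks. Our arbiter has neither, and the planted errors damage its only reward. Scoring the posterior implied by a report comes from peer prediction (Miller et al., 2005). Limits on incentives in large, noisily monitored populations appear in Fudenberg et al. (1998).

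Our contributions are the following. (i) A third-moment law: we bound the incentive in every equilibrium of every online mechanism without payments. (ii) Decoy models: we sustain a constant fraction of the efficient cost in exact equilibrium, with pooled accuracy in every round. We know of no earlier such guarantee with unverifiable data and no payments. (iii) A tight trade-off: we match the bound for every moment requirement and every dimension. (iv) Regular models: we extend the bound and the decoy construction beyond Gaussian data.

## 2. Preliminaries

A parameter $\theta^*$ is drawn from a known prior $\pi$ on a closed convex set $\Theta\subseteq\mathbb R^d$. Given $\theta^*$, samples are independent with law $P_{\theta^*}$ and positive density $p_{\theta^*}$. In the *Gaussian model*, $\pi=\mathcal N(0,I_d)$ and $P_\theta=\mathcal N(\theta,I_d)$. For a random vector $X$, we write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

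The third-moment law needs only the following assumption.

**Assumption 2.1.** If $\|\theta'-\theta\|\le1$, then $\mathbb E_\theta|p_{\theta'}/p_\theta-1|^3\le L_1^3\|\theta'-\theta\|^3$.

For example, in the Gaussian model the ratio is $\exp(\sigma\xi-\sigma^2/2)$, with $\sigma=\|\theta'-\theta\|$ and $\xi\sim\mathcal N(0,1)$. Thus $L_1$ is an absolute constant in every dimension.

For non-Gaussian mechanisms we use a stronger assumption.

**Assumption 2.2 (regular model).**

- $\Theta$ is compact with nonempty interior, and $\pi$ has a positive continuous density on $\Theta$.
- The first three derivatives of $\log p_\theta(z)$ in $\theta$ are continuous and bounded uniformly in $(\theta,z)$. The Fisher information $\mathcal I(\theta)$ is positive definite on $\Theta$.
- There are $\Theta$-valued estimators $\hat\theta$ whose error on $j$ samples satisfies $\sup_\theta\mathbb E_\theta\|\hat\theta-\theta\|^4\le L_2/j^2$.

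For example, take logistic regression on such a $\Theta$, with bounded features $x$ of known law and $\mathbb E[xx^\top]\succ0$. The map $\theta\mapsto\mathbb E_\theta[yx]$ has Jacobian $\mathcal I(\theta)$, so it is strongly monotone and has a Lipschitz inverse. Matching it as closely as possible to the empirical mean of $yx$ gives $\hat\theta$.

## 3. Online CML Framework

There are $n\ge3$ agents and $T$ rounds. A *mechanism* is a publicly announced randomized rule that maps the reports received so far to a private message for each agent. There are no payments, and agents do not communicate with each other.

### 3.1. Agents

In round $t$, agent $i$ privately decides whether to buy a fresh sample $X^i_t$ at cost $c>0$. It then submits an arbitrary report $Y^i_t$, receives a message, and privately deploys a model $\theta^i_t$. Each choice may be any randomized function of its history. This permits selective sharing, fabrication and arbitrary fine-tuning. Our mechanisms read a missing report as a fixed default value.

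If $K^i$ is its number of purchases, the agent minimizes the penalty

$$G^i=\mathbb E\Big[\sum_{t=1}^T w_t\|\theta^i_t-\theta^*\|^2+cK^i\Big],\qquad w_t\ge0,\quad\sum_t w_t=1.$$

Our mechanisms collect data until a *settlement round* $S$ with $T/2\le S\le T$. Let $W_S=\sum_{t\ge S}w_t$, assumed positive. If only the final model matters, $S=T$ gives $W_S=1$. If all rounds count equally, $S=\lceil T/2\rceil$ gives $W_S\ge1/2$.

The natural scale for the cost is

$$c_0=\frac{d}{nT^2}.$$

In the Gaussian model, one more sample in round $S$ lowers each agent's loss by about $W_Sd/(nS)^2$. Collecting until round $S$ thus benefits the group when $c\lesssim W_Sc_0$. Under unconditional pooling, the buyer receives only a fraction $1/n$ of this benefit.

Algorithm 1 gives the behavior we wish to sustain.

> **Algorithm 1: Sincere-Agent**
> 1. In each round $t\le S$, buy $X^i_t$ and report $Y^i_t=X^i_t$.
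> 2. In every round, deploy the posterior mean of $\theta^*$ given everything observed.
> 3. After round $S$, buy samples for private use according to a plan that minimizes the remaining penalty.

### 3.2. Arbiter

The arbiter treats each agent separately, with independent randomness, so we drop the index $i$. Consider first the Gaussian model. For a precision parameter $m$, let

$$N=(n-1)S,\qquad u_{t,k}=\frac1{(n-1)t}+\frac1{1+k},\qquad y_{t,k}=\frac1{1+mu_{t,k}}.$$

> **Algorithm 2: Decoy-Arbiter** (with $m=S$ and decoy probability $\alpha$)
> 1. Secretly and independently draw $B_1,\dots,B_d\sim\mathrm{Bernoulli}(\alpha)$ and $Z,\zeta\sim\mathcal N(0,I_d/m)$. Set $\eta_j=B_jZ_j$ and $V=Z+\zeta$.
> 2. In round $t\le S$, send the model $U_t$, defined as the mean of the other agents' reports so far, plus $\eta$. Record
> $$g_t=y_{t,t}\Big(U_t-\frac{Y_1+\dots+Y_t}{1+t}\Big).$$
> 3. In round $S$, take $\tau=S$ with probability $1/2$, and otherwise take $\tau$ uniform on $\{1,\dots,S\}$. Disclose $\tau$, $B$, and every $V_j$ with $B_j=1$.
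> 4. In the same round, independently for each $j$ with $B_j=1$, disclose the correction $Z_j$ with probability $\exp(-m(g_{\tau,j}-V_j)^2/2)$. Send nothing afterwards.

The vector $g_t$ is the estimate of the shift implied by the agent's reports. The noise $\eta$ has mean zero and is fixed over time, so it cannot be averaged away. The arbiter needs no validation data. We also use two variants.

*Gaussian variant.* Take $m=N$, $\tau=S$ and all $B_j=1$. For a parameter $\gamma\in(0,1]$ and a vector $b$ with $\|b\|\le1$, let

$$q(b,\xi)=\tfrac12+\tfrac14\Big(\|b\|\operatorname{sgn}\langle b,\xi\rangle-\tfrac\gamma2\|b\|^2\Big)\in[0,1].$$

The arbiter chooses $b$ to maximize the mean of $q(b,\xi)$ under $\xi\sim\mathcal N(\sqrt Ng_S,(2-y_{S,S})I_d)$. In step 4 it discloses all of $Z$ with probability $q(b,\sqrt NV)$, and otherwise none of it.

*Synthetic variant.* This is for regular models, with $n\ge5$ and $S=T$. Label the other agents' reports, in order of arrival, $H_1,A_1,H_2,A_2,\dots$.

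1. With probability $\alpha$, secretly *audit* the agent. In that case draw $\vartheta$ uniformly from the points of $\Theta$ within distance $r_*/\sqrt T$ of $\hat\theta(H_{1:T})$, where $r_*=1+(2L_2)^{1/4}$.
2. If the agent is audited and $j>T$, let $\tilde A_j$ be a fresh draw from $P_\vartheta$. Otherwise let $\tilde A_j=A_j$.
3. In a round where $\tilde A_{1:j}$ are available, send $\hat\theta(\tilde A_{1:\min\{j,T\}})$ if $j\le2T$, and $\hat\theta(\tilde A_{T+1:j})$ otherwise.
4. In round $T$, announce whether there was an audit. An unaudited agent receives all the others' reports. An audited agent receives $A_{1:T}$ and $H_{1:2T}$, and receives the remaining reports with probability $\exp(-T\|g-V\|^2/2)$.

In the last step, $g$ is the posterior mean computed from $A_{1:T}$, $H_{1:T}$ and the agent's reports, and $V$ is the posterior mean computed from $H_{T+1:2T}$.

## 4. Incentive Analysis

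**Definition 4.1.** A strategy profile is an *$\epsilon$-equilibrium* if no agent can lower its penalty by more than $\epsilon$ by changing its own strategy. It is an *exact equilibrium* if $\epsilon=0$. For $p\ge2$ and $R\ge1$, it is *$(p,R)$-accurate* if $\|\theta^i_t-\theta^*\|_p\le R\sqrt{d/(nt)}$ for all $i$ and $t$.

Define

$$\rho=\min\{1,d/n\},\qquad c_p=c_0\,\rho^{(\min\{p,3\}-2)/2},$$

$$\psi(x)=x^2\min\{1,\sqrt Tx\},\qquad\Lambda^i_t=\mathbb E\,\psi(\|\theta^i_t-\theta^*\|).$$

We now state the results. The proofs are in Appendix A.

**Theorem 4.2 (Third-moment law).** Let Assumption 2.1 hold, and consider any $\epsilon$-equilibrium of any mechanism.

(a) Let $1\le s<T$, and let $K^i_{>s}$ count agent $i$'s purchases after round $s$. Then, with $C$ depending only on $L_1$,

$$c\,\mathbb E K^i_{>s}\le\epsilon+C\sum_{t>s}w_t(\Lambda^i_s+\Lambda^i_t).\tag{1}$$

(b) In the Gaussian model, suppose the profile is $(p,R)$-accurate, $T\ge4R^2$ and $\epsilon\le cT/(4R^2)$. Then $c\le CR^8c_p$ for an absolute constant $C$.

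*Remark 4.3.* The equilibrium need not be truthful or symmetric. The accuracy requirement may equally be placed on the returned models. Indeed, switching to posterior means preserves an $\epsilon$-equilibrium and gives at most twice their $L^p$ error, by (6) below. The case $p=3$ therefore covers a pooled estimate perturbed, on the scale of its own error, by Gaussian noise or by the uniform-ball noise of Vijayan & Low (2024). For $d\le n$, all such schemes lose a factor $\sqrt{n/d}$, however they score the agents.

**Theorem 4.4 (Decoys).** In the Gaussian model, run Algorithm 2 with

$$\alpha=\frac{2^{14}cS^2}{W_Sd}\le1.$$

(a) Sincere play is an exact equilibrium. Every best response to it buys and reports truthfully in every round $t\le S$, almost surely.

(b) For $t\le S$, sincere play gives $\mathbb E\|\theta^i_t-\theta^*\|^2\le d/(nt)+\alpha d/S$.

(c) If $c\le2^{-14}W_S\,c_0\,\rho^{(p-2)/2}$, then sincere play is $(p,R_p)$-accurate, where $R_p$ depends only on $p$.

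*Remark 4.5.* When $W_S$ is bounded below, part (c) matches Theorem 4.2 for $2\le p\le3$, and for every $p$ when $d\gtrsim n$. At $p=2$ it sustains a constant fraction of the efficient cost. Participation is also rational, since ignoring all messages is an available strategy.

*Remark 4.6.* Large errors are necessary for this. For every $z>0$,

$$\psi(x)\le zx^2+x^2\mathbf 1\{x>z/\sqrt T\}.$$

Suppose the hypotheses of Theorem 4.2(b) hold with $p=2$, constant $R$ and $c\gtrsim c_0$. Its proof yields an agent and a round $t\ge T/(8R^2)$ with $\Lambda^i_t\gtrsim d/(nT)$. Taking $z$ to be a small constant shows that a constant share of that agent's mean squared error comes from errors of order at least $\sqrt{n/d}$ times the root mean square.

**Theorem 4.7 (Light tails).** For every $\delta\in(0,1)$ there is $a_\delta>0$ with the following property. In the Gaussian model, suppose $d/n\le a_\delta$ and $c\le a_\delta W_Sc_3$. Then, for a suitable $\gamma$, sincere play in the Gaussian variant is a $\delta cT$-equilibrium. It is $(p,C\sqrt p)$-accurate for all $p\ge2$, with $C$ absolute.

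*Remark 4.8.* Theorem 4.2(b) applies to these approximate equilibria when $\delta$ is small. The range $d/n>a_\delta$ is covered by Theorem 4.4. Thus $c_p$ is the right order for every fixed $p$ and all $d$ and $n$, with tolerance $\delta cT$ when $p>3$.

**Theorem 4.9 (Regular models).** Let Assumption 2.2 hold.

(a) For every $R$ there are $\delta,C>0$, depending only on $R$ and the model, with the following property. If $T\ge C$ and some mechanism has a $(p,R)$-accurate $\delta cT$-equilibrium, then $c\le Cn^{-\min\{p,3\}/2}T^{-2}$.

(b) There are $a,R_0>0$ and a sequence $\delta_T\to0$, depending only on the model, with the following property. Suppose $n\ge5$, $2\le p\le3$ and $c\le aw_Tn^{-p/2}T^{-2}$. Then, for a suitable $\alpha$, sincere play in the synthetic variant is a $(p,R_0)$-accurate $\delta_TcT$-equilibrium.

*Remark 4.10.* A sincere agent spends $cT$ on data. In part (b), no deviation gains more than a vanishing fraction of this amount, uniformly in the number of agents.

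## 5. Conclusion and Future Work

Information rewards alone can sustain online collaboration at the efficient scale, provided that errors of the size of a single agent's statistical error remain possible. When $d\ll n$, requiring light-tailed errors excludes these and weakens incentives by a factor $\sqrt{n/d}$.

We have not optimized the constants. Our equilibria are approximate for $p>3$ with $d\ll n$, and for non-Gaussian models. We also do not exclude other equilibria. Agents who compare their models could detect a decoy, so resistance to coalitions is a natural next question. Another is whether policy-gradient agents learn the sincere strategy.

## A. Proofs

### A.1. Agents

**Lemma A.1.** Let Assumption 2.1 hold, and let $\sigma=\|\theta'-\theta\|\le T^{-1/2}$. The likelihood ratio $\mathcal L_j$ of $P_{\theta'}$ to $P_\theta$ on $j\le T$ samples satisfies $\mathbb E_\theta|\mathcal L_j-1|^3\le C(\sqrt T\sigma)^3$, with $C$ depending only on $L_1$.

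*Proof.* We use the inequality $\|X+Y\|_3^2\le\|X\|_3^2+2\|Y\|_3^2$, valid when $\mathbb E[Y\mid X]=0$ (Rio, 2009). Let $x_j=\|\mathcal L_j-1\|_3^2$. The martingale increment $\mathcal L_j-\mathcal L_{j-1}$ has $L^3$ norm at most $L_1\sigma\|\mathcal L_{j-1}\|_3$. Hence

$$x_j\le x_{j-1}+4L_1^2\sigma^2(1+x_{j-1}).$$

Since $x_0=0$ and $T\sigma^2\le1$, we get $x_j\le e^{4L_1^2T\sigma^2}-1\le(e^{4L_1^2}-1)T\sigma^2$. ∎

#### Proof [Theorem 4.2]

(a) Let $r=T^{-1/2}$. Let $M$ be the projection of $\theta^i_s$ onto $\Theta$, and put $e=\|M-\theta^*\|$. Then $\mathbb E\psi(e)\le\Lambda^i_s$.

Consider the following deviation. The agent runs its equilibrium strategy, but replaces every purchase after round $s$ by a free draw from $P_M$. Whenever that strategy would deploy $\tilde\theta_t$ with $t>s$, the agent deploys the projection of $\tilde\theta_t$ onto the ball of radius $r$ around $M$. This saves $c\,\mathbb EK^i_{>s}$.

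Attach a potential sample to each round after $s$, whether or not it is used. The simulated play is the equilibrium play with these $T-s$ inputs drawn from $P_M$. Its law therefore has density

$$\mathcal L=\prod_{t>s}\frac{p_M(X^i_t)}{p_{\theta^*}(X^i_t)}$$

with respect to the equilibrium law. All expectations below are under the equilibrium law, where $\tilde\theta_t=\theta^i_t$.

If $e\le r$, the ball contains $\theta^*$, so the deviator's error is at most $f_t=\min\{\|\tilde\theta_t-\theta^*\|,2r\}$. If $e>r$, its error is at most $e+r\le2e$. Its expected squared error in round $t>s$ thus exceeds the equilibrium value by at most

$$\mathbb E\big[|\mathcal L-1|f_t^2\,\mathbf 1_{e\le r}\big]+4\,\mathbb E\big[e^2\mathbf 1_{e>r}\big].\tag{2}$$

The second term is at most $4\Lambda^i_s$. For the first, Young's inequality gives

$$|\mathcal L-1|f_t^2\le\frac{r^2|\mathcal L-1|^3}{3}+\frac{2f_t^3}{3r}.$$

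Apply Lemma A.1 conditionally on $\theta^*$ and the first $s$ rounds. This gives

$$\mathbb E[r^2|\mathcal L-1|^3\mathbf 1_{e\le r}]\le C\,\mathbb E[(e^3/r)\mathbf 1_{e\le r}]\le C\Lambda^i_s.$$

Also $f_t^3/r\le2\psi(\|\tilde\theta_t-\theta^*\|)$. So (2) is at most a constant times $\Lambda^i_s+\Lambda^i_t$. The deviation gains at most $\epsilon$, which proves (1).

(b) Given the complete transcript, $\theta^*$ is Gaussian with covariance $I_d/(1+\sum_iK^i)$. Accuracy in round $T$ and Jensen's inequality give

$$\frac{R^2d}{nT}\ge\frac d{1+\sum_i\mathbb EK^i}.$$

Hence some agent has $\mathbb EK^i\ge T/R^2-1$. Take $s=\lfloor T/(4R^2)\rfloor\ge T/(8R^2)$. Then $\mathbb EK^i_{>s}\ge T/(2R^2)$.

For $2\le p'\le\min\{p,3\}$ we have $\psi(x)\le T^{(p'-2)/2}x^{p'}$. So, for $t\ge s$,

$$\Lambda^i_t\le T^{(p'-2)/2}\Big(\frac{8R^4d}{nT}\Big)^{p'/2}\le\frac{8^{3/2}R^6(d/n)^{p'/2}}T.$$

Substituting in (1) gives $c\le CR^8(d/n)^{p'/2}/T^2$. Choose $p'=\min\{p,3\}$ if $d\le n$, and $p'=2$ otherwise. ∎

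### A.2. Arbiter

Fix an agent in the Gaussian model, and let the others be sincere. The models $U_1,\dots,U_S$ then do not depend on this agent's actions. Let

$$O=(U_1,\dots,U_S,X_1,\dots,X_S),$$

where samples are included whether or not they are bought. All of the agent's actions before settlement are functions of $O$ and its private coins.

The first two lemmas cover both $m=S$ and $m=N$. We use $N\ge2S$ and $1+T\le3S$ throughout. Call coordinate $j$ *uncorrected* if $B_j=1$ and $Z_j$ is not disclosed.

**Lemma A.2.** The following hold under any strategy.

(a) Suppose the agent has bought $k$ samples, with sum $\Sigma_k$, by round $t\le S$. Condition on $B$ and on its history up to the receipt of $U_t$. Then the $V_j$ with $B_j=1$ are independent Gaussians, with means $y_{t,k}(U_t-\Sigma_k/(1+k))_j$ and variance $(2-y_{t,k})/m$.

(b) After settlement, with $k$ purchases in total, the posterior variance of $\theta^*_j$ is $v(k)+\Delta(k)$ if $j$ is uncorrected, and $v(k)$ otherwise. Here

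$$v(k)=\frac1{1+k+N},\qquad\Delta(k)=\frac1{1+k+N'}-v(k),\qquad N'=\Big(\frac1N+\frac1{2m}\Big)^{-1}.$$

(c) For $0\le k\le S$, we have $y_{S,S}-y_{S,k}\ge(S-k)/(16m)$. Also $\Delta(T)\ge1/(25m)$.

*Proof.* Purchases and corrections are decided from quantities the agent observes and from independent coins. Their probabilities contribute only constant factors to the likelihood. We may therefore compute posteriors as if these decisions had been fixed in advance, one coordinate at a time.

Given its own samples, the agent's posterior for $\theta^*$ is $\mathcal N(\Sigma_k/(1+k),I_d/(1+k))$. Among $U_1,\dots,U_t$, the last is sufficient for $\theta^*+\eta$. So if $B_j=1$, then $(U_t-\Sigma_k/(1+k))_j$ observes $Z_j$ with independent Gaussian noise of variance $u_{t,k}$. The posterior variance of $Z_j$ is $(1-y_{t,k})/m$, and its mean is as stated. Adding $\zeta_j$ gives (a).

If $\eta_j$ is known, $U_{S,j}$ observes $\theta^*_j$ with precision $N$. If $j$ is uncorrected, then $Z_j$ given $V_j$ has variance $1/(2m)$, so the precision is $N'$. This gives (b).

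For (c), the derivative of $y_{S,k}$ in $k$ is

$$\frac m{\big((1+m/N)(1+k)+m\big)^2}\ge\frac1{16m},$$

because $(1+m/N)(1+k)\le3m$ for both values of $m$. Next,

$$\Delta(T)=\frac{N-N'}{(1+T+N')(1+T+N)}.$$

If $m=S$, then $N'\le\min\{N/2,2S\}$, so $\Delta(T)\ge(N/2)/(5S\cdot5N/2)=1/(25S)$. If $m=N$, then $N'=2N/3$, so $\Delta(T)\ge4/(65N)$. ∎

**Lemma A.3.** There is a function $F$ satisfying $F(\ell+1)-F(\ell)\ge W_S/(25m)$ with the following property. Suppose a deviation makes $k$ purchases in rounds $1,\dots,S$ and leaves $\ell$ coordinates uncorrected, while sincere play leaves $\ell^\circ$. Then

$$G(\text{deviation})-G(\text{sincere})\ge\mathbb EF(\ell)-\mathbb EF(\ell^\circ)-c\,\mathbb E[S-k].\tag{3}$$

*Proof.* In a round $t<S$, the deviator's information is a function of the sincere agent's information and independent coins. Its expected loss in that round is therefore no smaller.

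By Lemma A.2(b), the smallest conditional penalty from settlement onward is

$$F(k,\ell)=\min_{(j_t)}\Big\{\sum_{t\ge S}w_t\big[d\,v(k+j_t)+\ell\Delta(k+j_t)\big]+cj_T\Big\},$$

where $j_S=0$ and $j_{t+1}-j_t\in\{0,1\}$. Adaptive plans do not help, because posterior variances depend only on the number of samples.

Both $v$ and $\Delta$ are decreasing. Hence $F(k,\ell)\ge F(S,\ell)=:F(\ell)$, and the sincere agent attains $F(\ell^\circ)$. Since $S+j_t\le T$, raising $\ell$ by one raises the value of every plan by at least $W_S\Delta(T)$. Lemma A.2(c) completes the proof. ∎

The next lemma shows that no observation lets the agent dismiss a decoy.

**Lemma A.4.** In Algorithm 2, let $f\ge0$ be a function of $O$ and the agent's coins. Then $\mathbb E[B_jf]\ge\alpha\,\mathbb E[f]/\sqrt3$ for every $j$.

*Proof.* Coordinates are independent, so $B_j$ affects only coordinate $j$ of $O$. Let $u=u_{S,S}\ge1/(2S)$, and let

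$$x=U_{S,j}-\frac1{1+S}\sum_{t\le S}X_{t,j}.$$

The likelihood ratio of $O$ under $\eta_j=z$, relative to $\eta_j=0$, is $\exp(zx/u-z^2/(2u))$. Its average over $z\sim\mathcal N(0,1/S)$ is

$$\Big(1+\frac1{Su}\Big)^{-1/2}\exp\Big(\frac{x^2}{2u(1+Su)}\Big)\ge\frac1{\sqrt3}.$$

Thus $\mathbb E[f\mid B_j=0]\le\sqrt3\,\mathbb E[f\mid B_j=1]$, and so $\mathbb E[f]\le\sqrt3\,\mathbb E[f\mid B_j=1]$. ∎

#### Proof [Theorem 4.4]

(a) Let $h(y)=(3-y)^{-1/2}$. On $[0,1]$ we have $h'\ge1/11$.

Condition on $\tau=t$, on $B$, and on the agent's history up to the receipt of $U_t$. Let $k_t$ be its number of purchases so far, and let $\mu_j$ be the posterior mean of $V_j$. By Lemma A.2(a), the coordinates with $B_j=1$ are corrected independently, with probabilities

$$q_j=h(y_{t,k_t})\exp\Big(-\frac{S(g_{t,j}-\mu_j)^2}{2(3-y_{t,k_t})}\Big)\le h(y_{t,t}).\tag{4}$$

For a sincere agent, equality holds at every history. Couple the two sets of Bernoulli variables monotonically. The bound on the increments of $F$ gives

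$$\mathbb EF(\ell)-\mathbb EF(\ell^\circ)\ge\frac{W_S}{25S}\sum_j\mathbb E\big[B_j\big(h(y_{\tau,\tau})-q_j\big)\big].\tag{5}$$

Every integrand is nonnegative. Keep only the event $\tau=S$, which has probability at least $1/2$ and is independent of $(B,k)$. Lemmas A.2(c) and A.4 show that the right side of (5) is at least

$$\frac{W_S}{25S}\cdot\frac12\cdot\frac1{176S}\cdot\frac{\alpha d}{\sqrt3}\,\mathbb E[S-k]=\frac{2^{14}}{8800\sqrt3}\,c\,\mathbb E[S-k].$$

Since $2^{14}>8800\sqrt3$, (3) shows that no deviation is profitable. It also shows that a best response has $k=S$ almost surely.

A best response must then make the right side of (5) zero. By (4), $g_{t,j}=\mu_j$ almost surely on $\{B_j=1\}$, for every $t\le S$ and every $j$. Equivalently, the partial sums of its reports and of its samples agree in coordinate $j$ on that event. Apply Lemma A.4 to the indicator that they disagree. It follows that they agree almost surely, so $Y_t=X_t$.

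(b) Let $\bar X_t$ be the mean of the agent's samples. The estimator $((n-1)U_t+\bar X_t)/n$ has mean squared error at most $d/(nt)+\alpha d/S$. The posterior mean does at least as well.

(c) Suppose $U$ is known to an agent with history $\mathcal H$. Then

$$\mathbb E[\theta^*\mid\mathcal H]-\theta^*=\mathbb E[\theta^*-U\mid\mathcal H]-(\theta^*-U),$$

so Jensen's inequality gives

$$\|\mathbb E[\theta^*\mid\mathcal H]-\theta^*\|_p\le2\|U-\theta^*\|_p.\tag{6}$$

Use $U=U_{t'}$ with $t'=\min\{t,S\}\ge t/2$. Its error is $\eta$ plus a Gaussian vector of $L^p$ norm at most $\sqrt{pd/((n-1)t')}$.

For independent nonnegative $\xi_j$ and $r\ge1$, the inequality of Rosenthal (1970) states that

$$\mathbb E\Big(\sum_j\xi_j\Big)^r\le C_r\Big[\Big(\sum_j\mathbb E\xi_j\Big)^r+\sum_j\mathbb E\xi_j^r\Big].$$

Taking $\xi_j=\eta_j^2$ and $r=p/2$ gives

$$\mathbb E\|\eta\|^p\le C'_pS^{-p/2}\big[(\alpha d)^{p/2}+\alpha d\big].$$

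The hypothesis implies $\alpha\le\rho^{(p-2)/2}/n$. Both terms in brackets are then at most $(d/n)^{p/2}$, which proves (c). ∎

#### Proof [Theorem 4.7]

Here $U_t-\theta^*$ is a centered Gaussian with covariance at most $2I_d/((n-1)t)$. Accuracy follows from (6).

Write $y=y_{S,S}\le2S/N$, and set

$$\Gamma^2=192/\delta,\qquad\gamma=\Gamma\sqrt{dy}\le\Gamma\sqrt{3d/n},\qquad\kappa=\frac4{\pi(4-2y)}\in[1/\pi,1].$$

Take $a_\delta$ small enough that $\gamma^2\le\delta/64$. Let $Q$ and $Q^\circ$ be the overall probabilities of correction under a deviation and under sincere play. The sincere choice of $b$ is optimal given all of $O$, so $Q\le Q^\circ$.

*The deviator.* Let $\xi=\sqrt NV$, and let $M$ be its posterior mean just before settlement. By Lemma A.2(a) and the variance decomposition,

$$\mathbb E\|M\|^2=2d-d\,\mathbb E[2-y_{S,k}]=d\,\mathbb Ey_{S,k}.$$

For any $b$, the conditional mean of $\operatorname{sgn}\langle b,\xi\rangle$ is at most

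$$\operatorname{erf}\big(\|M\|/\sqrt{4-2y_{S,k}}\big)\le\sqrt\kappa\,\|M\|.$$

Maximizing the resulting quadratic in $\|b\|$ gives

$$Q\le\frac12+\frac{\kappa d}{8\gamma}\,\mathbb Ey_{S,k}.$$

*The sincere agent.* Now $M\sim\mathcal N(0,yI_d)$. Let $f=\operatorname{erf}(\|M\|/\sqrt{4-2y})$. On the event $\kappa\|M\|^2\le\gamma^2$ we have $f\le\gamma$, so the conditional probability of correction is $1/2+f^2/(8\gamma)$. On this event, the bound $\operatorname{erf}(x)\ge2x(1-x^2/3)/\sqrt\pi$ gives $f^2\ge(1-\gamma^2)\kappa\|M\|^2$.

Off this event the probability is at least $1/2$, since $b=0$ is allowed. Moreover,

$$\mathbb E\big[\|M\|^2\mathbf 1\{\kappa\|M\|^2>\gamma^2\}\big]\le\frac{\mathbb E\|M\|^4}{\gamma^2}\le\frac{3dy}{\Gamma^2}.$$

Since $\gamma^2+3/\Gamma^2\le\delta/32$, we obtain

$$Q^\circ\ge\frac12+\frac{\kappa d}{8\gamma}\Big(1-\frac\delta{32}\Big)y.$$

*Comparison.* These bounds and Lemma A.2(c) give

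$$Q^\circ-Q\ge\frac{\kappa d}{128\gamma N}\big(\mathbb E[S-k]-\delta S\big)_+.$$

In this variant $\ell\in\{0,d\}$, and $F(d)-F(0)\ge dW_S/(25N)$. Therefore

$$\mathbb EF(\ell)-\mathbb EF(\ell^\circ)\ge\lambda\big(\mathbb E[S-k]-\delta S\big)_+,\qquad\lambda=\frac{\kappa d^2W_S}{3200\gamma N^2}\ge\frac{W_Sc_3}{C\Gamma},$$

with $C$ absolute. If also $a_\delta\le1/(C\Gamma)$, then $\lambda\ge c$. By (3), the deviation gains at most $\delta cS$. ∎

### A.3. Regular Models

Let Assumption 2.2 hold. Constants in this section may depend on the model. Let $\mu_j$ and $\sigma_j^2$ be the posterior mean and the trace of the posterior covariance given $j$ real samples. Let $\Sigma=\mathcal I(\theta^*)^{-1}$.

**Lemma A.5.** Under the joint law of $\theta^*$ and the samples, the following hold as $j\to\infty$.

(a) The total variation distance between the posterior and $\mathcal N(\mu_j,\mathcal I(\mu_j)^{-1}/j)$ tends to zero in probability.

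(b) $j\sigma_j^2\to\operatorname{tr}\Sigma$ in $L^1$.

(c) The bounded-Lipschitz distance between $\mathcal N(0,\Sigma)$ and the conditional law of $\sqrt j(\mu_j-\theta^*)$ given $\theta^*$ tends to zero in probability.

*Proof.* We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). At a parameter $\theta^*$, it requires differentiability in quadratic mean, nonsingular Fisher information, a positive continuous prior density, and uniformly consistent tests against the complement of each neighborhood. These hold at every interior point, with tests supplied by $\hat\theta$. The boundary has prior mass zero.

The theorem states that the posterior law of $\sqrt j(\theta-\theta^*)$ approaches $\mathcal N(D_j,\Sigma)$ in total variation, in probability. Here $D_j$ is $j^{-1/2}\Sigma$ times the sum of the scores at $\theta^*$. The scores are bounded, so $D_j$ has bounded fourth moments. Given $\theta^*$, it converges in law to $\mathcal N(0,\Sigma)$.

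A posterior draw $\theta$ has the same joint law with the data as $\theta^*$. Comparing both with $\hat\theta$ gives $\mathbb E[j^2\|\theta-\theta^*\|^4]\le16L_2$. This bound upgrades convergence in total variation to convergence of the first two posterior moments. Hence $\sqrt j(\mu_j-\theta^*)-D_j\to0$ and $j\sigma_j^2\to\operatorname{tr}\Sigma$ in probability.

The same bound shows that $j\sigma_j^2$ is bounded in $L^2$, which gives (b). Parts (a) and (c) follow from the first convergence and the continuity of $\mathcal I$. ∎

#### Proof [Theorem 4.9]

(a) Bounded scores imply Assumption 2.1. It remains to show that accuracy requires many purchases.

Let $\bar k=1+\mathbb E\sum_iK^i$. Fix a ball $\mathcal B$ whose concentric double lies in $\Theta$. By Markov's inequality, the set

$$\mathcal B'=\Big\{\theta\in\mathcal B:\ \mathbb E_\theta\sum_iK^i\le2\bar k/\pi(\mathcal B)\Big\}$$

has prior mass at least $\pi(\mathcal B)/2$.

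Fix a vector $z$ with $\|z\|^2=a_1/\bar k$, where $a_1$ is a small constant. Taylor's theorem gives $\mathrm{KL}(P_\theta\|P_{\theta+z})\le C\|z\|^2$. By the chain rule, the divergence between the transcript laws at $\theta$ and $\theta+z$ is this divergence times $\mathbb E_\theta\sum_iK^i$. For $\theta\in\mathcal B'$ it is at most $1/2$, so their total variation distance is at most $1/2$. The mean squared errors of any estimator at these two points thus sum to at least $\|z\|^2/4$.

Integrate over $\mathcal B'$. The prior density is bounded above and below, so the Bayes risk is at least $a_2/\bar k$ for a constant $a_2>0$. Accuracy forces $\bar k\ge a_2nT/(R^2d)$. For large $T$, some agent therefore has $\mathbb EK^i\ge a'T$, with $a'>0$ depending on $R$ and the model.

Apply (1) with $s=\lfloor a'T/2\rfloor$ and $\delta=a'/4$. Bounding $\Lambda^i_t$ as in the proof of Theorem 4.2(b) gives the claim.

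(b) Fix an agent and let the others be sincere. Index its potential samples $X_1,\dots,X_T$ in order of purchase, and let $k$ be the number it buys. Write $\mathbb E_1$ and $\mathbb E_0$ for expectations with and without an audit. Every $o(1)$ below is as $T\to\infty$, uniformly over strategies, $n$ and $\alpha$.

*Step 1: the agent cannot dismiss an audit.* Without an audit, put $\vartheta=\theta^*$. Let $x=(A_{1:T},X_{1:T})$. In both cases, given $(\vartheta,x)$, the points $\tilde A_j$ with $j>T$ are independent draws from $P_\vartheta$. So $k$ has the same conditional law in both cases.

The density of $(\vartheta,x)$ without and with an audit is, respectively,

$$f_0=\pi(\vartheta)p_\vartheta(x),\qquad f_1=\int\pi(\theta)\,\nu(\vartheta\mid\theta)\,p_\theta(x)\,d\theta,$$

where $\nu$ is the conditional density of $\vartheta$ under an audit. By Markov's inequality, $\|\hat\theta(H_{1:T})-\theta\|\le(r_*-1)/\sqrt T$ with probability at least $1/2$. Hence $\nu(\vartheta\mid\theta)\ge T^{d/2}/C$ whenever $\vartheta\in\Theta$ and $\|\vartheta-\theta\|\le T^{-1/2}$.

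Suppose $\vartheta$ is at distance at least $T^{-1/2}$ from the boundary of $\Theta$. For $\|z\|\le T^{-1/2}$, Taylor's theorem gives

$$\log\frac{p_{\vartheta+z}(x)}{p_\vartheta(x)}\ge\langle z,\nabla_\vartheta\log p_\vartheta(x)\rangle-C.$$

The linear term averages to zero over the ball. Jensen's inequality therefore bounds $f_1/f_0$ below by a positive constant, for every $x$. The excluded boundary layer has prior mass $o(1)$. Thus $\mathbb E_0[1-k/T]\le C\,\mathbb E_1[1-k/T]+o(1)$, and so

$$\mathbb E[1-k/T]\le C\,\mathbb E_1[1-k/T]+o(1).\tag{7}$$

*Step 2: reduction to the probability of disclosure.* As in Lemma A.3, a deviation cannot lower the expected loss before round $T$. Giving the deviator all of $X_{1:T}$ for free after settlement can only lower its final loss.

It then knows either $4T$ or $nT$ real samples. Its other observations, including the synthetic points and the disclosure decision, are conditionally independent of $\theta^*$ given these samples. With $Q=\exp(-T\|g-V\|^2/2)$, its final loss is therefore at least

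$$\mathbb E\sigma^2_{nT}+\alpha\,\mathbb E_1\big[(1-Q)(\sigma^2_{4T}-\sigma^2_{nT})\big].$$

The sincere agent attains this expression with its own value $Q^\circ$. By Lemma A.5(b), the deviation raises the final loss by at least

$$\frac\alpha T\Big\{\Big(\frac14-\frac1n\Big)\mathbb E_1\big[(Q^\circ-Q)\operatorname{tr}\Sigma\big]-o(1)\Big\}.\tag{8}$$

*Step 3: missing samples lower that probability.* Fix an integer $J$, and round $k$ up to $k'\in\{\lceil lT/J\rceil:0\le l\le J\}$. Under an audit, let $\mathcal G_j$ be generated by $A_{1:T}$, $H_{1:T}$, $X_{1:j}$, the synthetic points and the agent's coins.

The event $\{k'=j\}$ belongs to $\mathcal G_j$, and $g$ is $\mathcal G_j$-measurable on it. The posterior given $\mathcal G_j$ is the ordinary posterior from $2T+j$ real samples. Given $\theta^*$, the vector $V$ is independent of $\mathcal G_T$.

For a covariance matrix $\Omega$, define

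$$\Psi(z,\Omega)=\mathbb E_{\xi\sim\mathcal N(0,\Omega)}e^{-\|z-\xi\|^2/2}=\frac{\exp\big(-z^\top(I_d+\Omega)^{-1}z/2\big)}{\sqrt{\det(I_d+\Omega)}}.$$

By Lemma A.5(c),

$$\mathbb E_1[Q\operatorname{tr}\Sigma]=\mathbb E_1\big[\Psi(\sqrt T(g-\theta^*),\Sigma)\operatorname{tr}\Sigma\big]+o(1).$$

On $\{k'=j\}$, replace $\Sigma$ by $\hat\Sigma=\mathcal I(\mu_{2T+j})^{-1}$. This costs $o(1)$, because $\hat\Sigma-\Sigma\to0$ in probability and $\Psi$ is continuous in $\Omega$ uniformly in $z$. Now condition on $\mathcal G_j$ and apply Lemma A.5(a). Up to a further $o(1)$ in expectation, the integrand becomes

$$\Psi\Big(\sqrt T(g-\mu_{2T+j}),\ \Big(1+\frac T{2T+j}\Big)\hat\Sigma\Big)\operatorname{tr}\hat\Sigma\ \le\ \phi(\hat\Sigma,j/T),$$

where

$$\phi(\Omega,u)=\operatorname{tr}\Omega\cdot\det\Big(I_d+\Big(1+\frac1{2+u}\Big)\Omega\Big)^{-1/2}.$$

Equality holds for the sincere agent, for whom $j=T$ and $g=\mu_{3T}$. Replace $\hat\Sigma$ by $\Sigma$ again and sum over the at most $J+1$ values of $j$. This gives

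$$\mathbb E_1[(Q^\circ-Q)\operatorname{tr}\Sigma]\ge\mathbb E_1\big[\phi(\Sigma,1)-\phi(\Sigma,k'/T)\big]-o(1).$$

The matrix $\Sigma$ ranges over a compact set of positive definite matrices. Hence $\partial_u\phi\ge a_3$ on $[0,1]$, for a constant $a_3>0$. Since $k'-k\le T/J+1$ and $J$ is arbitrary,

$$\mathbb E_1[(Q^\circ-Q)\operatorname{tr}\Sigma]\ge a_3\,\mathbb E_1[1-k/T]-o(1).\tag{9}$$

*Step 4: equilibrium.* Combine (7), (8) and (9), using $1/4-1/n\ge1/20$. For a constant $a>0$, every deviation raises the weighted loss by at least

$$\frac{w_T\alpha}T\big(a\,\mathbb E[1-k/T]-o(1)\big).$$

Choose $\alpha=cT^2/(aw_T)$. The expression becomes $c\,\mathbb E[T-k]-o(1)\,cT$, while the deviation saves $c\,\mathbb E[T-k]$. Sincere play is therefore a $\delta_TcT$-equilibrium with $\delta_T\to0$.

*Step 5: accuracy.* By round $t$ there are $j\ge nt/4$ points $\tilde A_{1:j}$. The model sent in that round is computed from at least $j/2$ of them, all drawn from $P_{\theta^*}$ or all drawn from $P_\vartheta$. Under an audit, $\|\vartheta-\theta^*\|_4\le C/\sqrt T$. The model's error therefore has $p$-th moment at most

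$$C\big[(nt)^{-p/2}+\alpha T^{-p/2}\big].$$

The hypothesis on $c$ gives $\alpha\le n^{-p/2}$, and (6) completes the proof. ∎
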